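\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\journal{arXiv}
\begin{document}

\begin{frontmatter}

\title{A Sharp Tail-Exponent Threshold for Spurious Dragon Kings in Realized Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We examine the evidence behind the use of the Generalized Beta (GB) distribution for $n$-day realized volatility, namely a tail that rises above a power law and then falls below it. We show that overlap of the windows can force such a deviation whatever the returns are. Suppose that the largest value lies at least $n-1$ days from both ends of the record. Then the U-test for Dragon Kings rejects every power-law or Generalized Beta Prime (GB2) fit whose tail exponent is at most an explicit number $\mu_n$, and it does so at rank $1$, $n$ or $n+1$. At the 5\% level this threshold is exact for every $n\ge2$: for any larger exponent we construct long return series that pass the test at any prescribed number of top ranks. For monthly volatility $\mu_{21}\approx4.55$, while the exponent fitted to S\&P500 is $3.46$. For stationary returns whose realized volatility has a regularly varying tail of exponent at least $2$ and possesses an extremal index, we also find the largest possible value of that index. With the monthly S\&P500 exponent, the limiting probability of a false negative Dragon King at the 5\% level is then at least $0.79$.
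\end{abstract}

\end{frontmatter}

\section{Introduction\label{Intro}}

The Generalized Beta family \cite{mcdonald} contains distributions with power-law tails, such as GB2, and distributions of bounded support. Liu and Serota \cite{liu} recast its top member, GB, as a long power law that ends at a finite value $\beta_1$. They fitted it, together with a modified version mGB, to five decades of S\&P500 realized volatility (RV). The largest observations fall below the power law, which makes them negative Dragon Kings (nDK) \cite{pisarenko}, and they concluded that RV is capped. A companion study \cite{companion} used the U-test \cite{pisarenko} and pointwise confidence intervals \cite{janczura}. It found no significant deviation from a power law for daily RV. As the number $n$ of days in the window grows, it found upward deviations, or ``potential'' Dragon Kings (DK), followed by nDK. Capped distributions have since been developed further \cite{shaoSDE} and applied to accumulated returns \cite{shaoReturns}.

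These tests are calibrated for independent observations, whereas consecutive values of RV share $n-1$ days. Overlap is a familiar source of error in econometrics \cite{hansen}. Its effect on maxima is measured by the extremal index \cite{leadbetter}, which equals $1/n$ for moving sums of $n$ independent, identically distributed terms with a power-law tail \cite{davis}. Under dependence the index is computed from the joint tail of the model at hand \cite{buritica}. Squared market returns are dependent and their joint law is unknown. These results therefore leave open whether some return dynamics could make RV follow its power law to the end of the sample.

Our first objective is to decide this question without any model of returns. We find an explicit exponent $\mu_n$ such that every power-law or GB2 fit with tail exponent $\mu\le\mu_n$ fails the U-test. The only condition on the data is that the maximum is not at the edge of the record. The failure takes one of the two forms seen in \cite{liu,companion}: an nDK at the top, or a DK at rank $n$ or $n+1$. This half of the result is elementary. The harder half is a construction showing that the threshold is exact, for all exponents at the 5\% level used in \cite{companion} and for $\mu\ge4$ at smaller levels.

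Our second objective is to find how often the failure must be an nDK when returns are stationary. We give a finite-sample lower bound that requires no mixing. For regularly varying tails with $\mu\ge2$ we show that the extremal index of RV, if it exists, is at most $1/(1+(n-1)2^{1-\mu/2})$. This value is attained by martingale-difference returns whose RV is exactly GB2. We are not aware of earlier versions of the threshold or of this bound.

In Sec.~\ref{Order} we state the threshold theorem and prove its impossibility half. Sec.~\ref{Construction} contains the construction, and Sec.~\ref{Stationary} treats stationary returns. We apply the results to the S\&P500 fits in Sec.~\ref{Market} and collect the conclusions in Sec.~\ref{Summary}.

\section{Order Statistics of Realized Volatility\label{Order}}

Fix $n\ge2$. Given daily returns $r_i$, put $x_i=100^2\times252\,r_i^2/n$, so that realized variance is
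\begin{equation}
V_t=RV_t^2=x_t+\dots+x_{t+n-1},\qquad t=1,\dots,N.
\label{V}
\end{equation}
Any nonnegative sequence $x_i$ can occur. Let $V_{(1)}\ge\dots\ge V_{(N)}$ be the sorted values. We call the record \emph{interior} if its maximum is attained at some $t$ with $n\le t\le N-n+1$.

Let $F$ be a continuous cumulative distribution function (CDF) on $(0,\infty)$ fitted to $V$, and let $\bar F=1-F$. The U-test \cite{pisarenko,companion} assigns to rank $k$ the p-value
\begin{equation}
p_k=\Pr\{\mathrm{Bin}(N,\lambda_k/N)\ge k\},\qquad \lambda_k=N\bar F(V_{(k)}).
\label{Utest}
\end{equation}
At level $\epsilon$, rank $k$ is a DK if $p_k<\epsilon$ and an nDK if $p_k>1-\epsilon$. Working with $RV$ instead of $V$ gives the same p-values.

Throughout, $\mu>0$ is the tail exponent of $RV$, and we write $\kappa=\mu/2$ and $\gamma=1/\kappa$. Let $\mathcal P_\mu$ be the class of $F$ for which $s^\kappa\bar F(s)$ is nondecreasing. It contains the pure power laws $\bar F(s)=\min(1,As^{-\kappa})$. It also contains the law of $V$ when $RV$ has the GB2 density, which is proportional to $x^{\alpha p-1}(1+(x/\beta_2)^\alpha)^{-p-q}$, with $\alpha q=\mu$. Indeed, the density $f$ of $V$ then satisfies
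\begin{equation}
s^{\kappa+1}f(s)\propto\left(\frac{s^{\alpha/2}}{\beta_2^\alpha+s^{\alpha/2}}\right)^{p+q}.
\label{GB2}
\end{equation}
This is increasing, and hence so is $s^\kappa\bar F(s)=\int_1^\infty(su)^{\kappa+1}f(su)u^{-\kappa-1}du$.

Our starting point is that two adjacent windows cover any window between them:
\begin{equation}
V_{t+j-n}+V_{t+j}\ge V_t,\qquad j=1,\dots,n-1.
\label{cover}
\end{equation}
The same observation underlies the comparison of sliding and fixed-interval rainfall maxima \cite{weiss}. Apply it at the maximum of an interior record. The $2n-2$ neighbors form $n-1$ disjoint pairs, so the $n$ smallest of them include a complete pair. The $i$-th largest neighbor is at most $V_{(i+1)}$. Therefore
\begin{equation}
V_{(n)}+V_{(n+1)}\ge V_{(1)}.
\label{key}
\end{equation}

Let $\Phi_k$ and $g_k$ be the CDF and density of the Gamma distribution of shape $k$ and unit scale. For fixed $\lambda_k$ we have $p_k\to\Phi_k(\lambda_k)$ as $N\to\infty$. Define increasing sequences $a_k$ and $b_k$ by
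\begin{equation}
\Phi_k(a_k)=\epsilon,\qquad \Phi_k(b_k)=1-\epsilon,\qquad b=b_1=\ln(1/\epsilon),
\end{equation}
and consider the condition
\begin{equation}
\left(\frac b{a_n}\right)^{2/\mu}+\left(\frac b{a_{n+1}}\right)^{2/\mu}>1.
\label{criterion}
\end{equation}
If $a_n\le b$ it always holds, and we set $\mu_n=0$. Otherwise the left side increases from $0$ to $2$ with $\mu$, and we let $\mu_n$ be the point where it equals $1$. In both cases (\ref{criterion}) means $\mu>\mu_n$. Since $a_n/n\to1$, we have $\mu_n=2\log_2(n/b)+o(1)$ as $n\to\infty$.

\begin{theorem}\label{threshold}
Let $n\ge2$ and $0<\epsilon\le0.05$.

(a) If $\mu\le\mu_n$, then for every interior record and every $F\in\mathcal P_\mu$, either rank $1$ is an nDK or at least one of the ranks $n$, $n+1$ is a DK.

(b) Let $\mu>\mu_n$, and assume that $\epsilon=0.05$ or $\mu\ge4$. For every $m$ and all sufficiently large $N$, there are an interior record and a pure power law of exponent $\mu$ for which none of the ranks $1,\dots,m$ is a DK or an nDK.
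\end{theorem}

In part (a), $F$ may be chosen after looking at the data. For comparison, if the observations were independent with CDF $F$, the event in (a) would have probability at most $3\epsilon$.

\begin{proof}[Proof of (a)]
Suppose that none of the three flags is raised. From $1-p_1=(1-\lambda_1/N)^N\ge\epsilon$ we get $V_{(1)}>0$ and $\lambda_1<b$. By Hoeffding's comparison \cite[Theorem 4]{hoeffding}, taken to the Poisson limit,
\[
\Pr\{\mathrm{Bin}(N,\lambda/N)\ge k\}\le\Phi_k(\lambda)\qquad\text{for }\lambda\le k-1.
\]
Lemma \ref{quantiles} below gives $a_k\le k-1$ for $k\ge2$, so $p_k\ge\epsilon$ implies $\lambda_k\ge a_k$ for $k=n,n+1$. Since $F\in\mathcal P_\mu$, we have $V_{(k)}^\kappa\lambda_k\le V_{(1)}^\kappa\lambda_1$. Thus $V_{(k)}/V_{(1)}<(b/a_k)^\gamma$ for these two ranks, and (\ref{key}) yields (\ref{criterion}), a contradiction.
\end{proof}

For long windows, the level would have to be exponentially small to avoid rejection. Every interior record and every $F\in\mathcal P_\mu$ satisfy
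\begin{equation}
\min(1-p_1,\,p_n)\le e^{-\eta n},\qquad \eta=\frac1{1+2^\kappa e}.
\label{exponential}
\end{equation}
If $\lambda_1\ge\eta n$, this follows from $1-p_1\le e^{-\lambda_1}$. Otherwise $V_{(n)}\ge V_{(1)}/2$ gives $\lambda_n\le2^\kappa\eta n$, and $p_n\le\lambda_n^n/n!\le(2^\kappa e\eta)^n=(1-\eta)^n$.

We close this section with the properties of the quantiles that we need. An analogue of the last one for Beta quantiles appears in \cite{askitis}.

\begin{lemma}\label{quantiles}
Let $0<\epsilon\le0.06$, so that $b>2.8$. Then $b_{k+1}\ge b_k+1$ for $k\ge1$, and $b_k\ge b+k$ for $k\ge3$. For $k\ge2$ we have $a_k<a_{k+1}\le\min(a_k+1,\,k-1)$, and $a_{k+1}/a_k$ is nonincreasing.
\end{lemma}

\begin{proof}
Since $\Phi_k-\Phi_{k+1}=g_{k+1}$,
\[
\Phi_{k+1}(z+1)-\Phi_k(z)=\int_z^{z+1}g_{k+1}(u)\,du-g_{k+1}(z).
\]
The density $g_{k+1}$ increases up to $k$ and then decreases, so this difference is nonnegative for $z\le k-1$ and nonpositive for $z\ge k$. We have $b_1>1$, and $a_2<a_3<1$ because $\Phi_3(1)>0.08$. Induction gives $b_{k+1}\ge b_k+1$ and the bounds on $a_{k+1}$. Also $b_3\ge b+3$, because
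\[
1-\Phi_3(b+3)=\epsilon e^{-3}\left(1+(b+3)+(b+3)^2/2\right)>\epsilon.
\]

Let $\rho_k=a_{k+1}/a_k$. The identity $\Phi_{k+1}(a_{k+1})=\Phi_k(a_k)$ reads
\[
\int_1^{\rho_k}w_k(u)\,du=1,\qquad w_k(u)=a_ku^ke^{-a_k(u-1)}=a_ku\,\frac{g_k(a_ku)}{g_k(a_k)}.
\]
As $a_{k+1}\le k-1$, we have $w_k(u)\ge a_ku$ on $[1,\rho_k]$, so $a_k(\rho_k^2-1)\le2$. On the same interval,
\[
(a_{k+1}-a_k)(u-1)\le a_k(\rho_k-1)^2\le2\,\frac{\rho_k-1}{\rho_k+1}\le\ln\rho_k.
\]
Hence $w_{k+1}\ge w_k$ there, and $\rho_{k+1}\le\rho_k$.
\end{proof}

\section{Return Series That Follow a Power Law\label{Construction}}

We now prove Theorem \ref{threshold}(b). In this section $a_k$, $b_k$ and $b$ refer to a level $\epsilon'\in(\epsilon,0.06]$. We take it so close to $\epsilon$ that (\ref{criterion}) still holds, as do the strict numerical inequalities used below when $\epsilon=0.05$.

Call $s^{-\kappa}\in(0,\infty]$ the \emph{position} of a value $s\ge0$, so that larger values have smaller positions. The value at position $\lambda$ is $H(\lambda)=\lambda^{-\gamma}$, and we put $h=-H'$. We will find a nonnegative sequence of finite support whose window sums have sorted positions $\lambda_1\le\lambda_2\le\dots$ satisfying
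\begin{equation}
a_l\le\lambda_l\le b_l,\qquad l=1,\dots,m.
\label{goal}
\end{equation}
This suffices. Pad the sequence with zeros on both sides and take $\bar F(s)=\min(1,s^{-\kappa}/N)$. For large $N$ the numbers $\lambda_1,\dots,\lambda_m$ are those of (\ref{Utest}), and $p_l\to\Phi_l(\lambda_l)\in[\epsilon',1-\epsilon']$.

We use the following count repeatedly. If a family of values has gaps of at least $\delta$, the number of them with positions in $[z,\lambda]$ is at most
\begin{equation}
1+\frac1\delta\int_z^\lambda h(u)\,du.
\label{count}
\end{equation}

\paragraph{Bursts}
Given $W_1\ge\dots\ge W_L\ge0$, put $W_k=0$ for $k>L$ and define
\begin{equation}
y_k=\sum_{j\ge0}\left(W_{k+jn}-W_{k+1+jn}\right)\quad(k\ge1),\qquad y_k=0\quad(k\le0).
\label{burst}
\end{equation}
We call this nonnegative sequence the \emph{burst} of $W$. By telescoping, $y_k+\dots+y_{k+n-1}=W_k$ for all $k\ge1$. The only other windows that can be nonzero have the sums $y_1+\dots+y_i\le W_1$, $1\le i\le n-1$. We call these the \emph{by-products}. For $L=n$ they are $W_1-W_j$, $2\le j\le n$.

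When bursts are separated by $n-1$ zeros, their lists of window sums are simply pooled. We can therefore prescribe any values we like. The difficulty is to keep the by-products from overfilling the band (\ref{goal}).

\paragraph{The first burst}
Put
\[
M=H(b),\qquad T_k=H(b+k-1),\qquad U_k=H(a_k),\qquad \Lambda=n+b.
\]
By Lemma \ref{quantiles}, $T_k\le U_k$, and $U_k$ is convex for $k\ge2$. Condition (\ref{criterion}) says that $U_n+U_{n+1}>M$, so $U_j+U_{2n+1-j}>M$ for $2\le j\le n$. The first burst is that of the nonincreasing sequence
\begin{equation}
X_1=M,\qquad X_j=\max(T_j,\,M-U_{2n+1-j}),\quad 2\le j\le n.
\end{equation}
Its by-products $Z_j=\min(M-T_j,\,U_{2n+1-j})$, $2\le j\le n$, are nondecreasing in $j$. Let $C(z)$ be the number of its $2n-1$ values whose positions are less than $z$.

\begin{lemma}\label{first}
(i) For $l\le n$, at least $l$ values of the first burst have positions at most $b_l$.

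(ii) If $l$ of its values have positions at most $\lambda$, then $\lambda\ge a_l$.

(iii) If $z>C(z)+b$, then $C(z)\ge n$ and $z>\Lambda$. For every $\lambda\ge z$, at most $1+\int_z^\lambda(\Lambda/u)\,du$ of its values then have positions in $[z,\lambda]$.
\end{lemma}

\begin{proof}
Part (i) follows from $X_l\ge T_l$ and $b+l-1\le b_l$. For (ii), give $X_j$ the label $j$ and $Z_j$ the label $2n+1-j$. The value with label $k$ is at most $U_k$, and among any $l$ values one has a label of at least $l$.

For (iii), write $C=C(z)$. If $C<n$, then $X_{C+1}\ge H(b+C)>H(z)$, contrary to the definition of $C$. So $C\ge n$ and $z>\Lambda$, and every $X_j$ exceeds $H(z)$. Let $J$ be the largest index with $Z_J\le H(z)$; if there is none, we are done. Then $C=2n-J$, so $z>a_{2n+1-J}$ and $U_{2n+1-J}>H(z)$. It follows that $Z_J=M-T_J$. If $Z_j$ has its position in $[z,\lambda]$, then $j\le J$ and
\[
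H(\lambda)\le Z_j\le M-T_j\le M-T_J\le H(z).
\]
The numbers $M-T_j$ have gaps of at least $h(\Lambda)$. Apply (\ref{count}) to them, using $h(u)/h(\Lambda)\le\Lambda/u$ for $u\ge\Lambda$.
\end{proof}

\paragraph{The case $\mu\ge4$}
Here $\gamma\le1/2$, and two more bursts suffice. Choose a multiple $L\ge m$ of $n$ so large that
\begin{equation}
H(b+6n)-H(b+6n+L)\ge H(b+7n).
\label{L}
\end{equation}
For $Y$ in the simplex $\Delta=\{M\ge Y_1\ge\dots\ge Y_{n+L}\ge0\}$, take the bursts of $(Y_1,\dots,Y_n)$ and of $(Y_{n+1},\dots,Y_{n+L})$. We want the $Y_k$ to fill the room left by all the other values. Those values themselves depend on $Y$, so we use a fixed point.

Let $\mathcal D$ be the list of the $K=4n-3$ values formed by the first burst and the by-products of the other two. Let $d_1\le\dots\le d_K$ be their positions, put $d_{K+1}=\infty$, and let $D(z)$ count the $d_i<z$. Define
\begin{equation}
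R_Y(\lambda)=\max_{0<z\le\lambda}\bigl(z-D(z)\bigr)=\max_{0\le i\le K}\bigl(\min(\lambda,d_{i+1})-i\bigr).
\label{R}
\end{equation}
The two forms agree because $D(z)\le i$ exactly when $z\le d_{i+1}$. By the second form, $R_Y(\lambda)$ is jointly continuous in $(Y,\lambda)$. It is nondecreasing and $1$-Lipschitz in $\lambda$, and it lies between $\lambda-K$ and $\lambda$.

The solutions of $R_Y(\lambda)=k+b$ thus form a nonempty compact interval $I_k(Y)\subset[k+b,\,k+b+K]$, and these intervals are ordered by $k$. The correspondence $Y\mapsto\prod_{k=1}^{n+L}H(I_k(Y))$ has nonempty convex values in $\Delta$ and a closed graph. By Kakutani's theorem \cite{kakutani} it has a fixed point $Y$. Write $R=R_Y$ and let $e_k$ be the position of $Y_k$, so that $R(e_k)=k+b$. Then
\begin{equation}
e_{k+1}-e_k\ge1,\qquad \Lambda+k\le e_k\le k+b+D(e_k).
\label{e}
\end{equation}
For the lower bound on $e_k$, a maximizer $z\le e_k$ in (\ref{R}) satisfies $z=D(z)+k+b>C(z)+b$, so $D(z)\ge n$ by Lemma \ref{first}(iii). The other two bounds are immediate from the properties of $R$.

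The by-products of the third burst have positions at least $e_{n+1}\ge\Lambda+n$. Their gaps are the numbers $y_i$, $2\le i\le n-1$, of (\ref{burst}). By (\ref{e}) we have $e_k\le k+b+4n$, so (\ref{L}) gives
\[
y_i\ge\sum_{0\le j<L/n}h(e_{n+i+1+jn})\ge\sum_{0\le j<L/n}h(b+6n+jn)\ge\frac{H(b+7n)}n.
\]
For $u\ge\Lambda+n=b+2n$, the corresponding integrand in (\ref{count}) is
\begin{equation}
\frac{nh(u)}{H(b+7n)}=\gamma\left(\frac{b+7n}u\right)^\gamma\frac nu\le\frac{\sqrt{3.5}}2\,\frac nu\le\frac nu.
\label{third}
\end{equation}

We turn to the second burst. The by-products just considered are not counted in $D(e_n)$, so (\ref{e}) gives $e_n\le4\Lambda\le4e_1$, and hence $Y_n\ge Y_1/2$. The by-products $Y_1-Y_j$ are then at most $Y_n$ and are not counted in $D(e_n)$ either. This improves the bound to $e_n\le3\Lambda$. Consequently these by-products have gaps of at least $h(3\Lambda)$, and they are at most
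\[
H(\Lambda)-H(3\Lambda)\le H(5\Lambda),
\]
because $3^{-\gamma}+5^{-\gamma}\ge3^{-1/2}+5^{-1/2}>1$. For $u\ge5\Lambda$ their integrand in (\ref{count}) is at most $3\Lambda/u$.

Now add the contributions of the three bursts. If $z>D(z)+b$, then $z>\Lambda$ and, for $\lambda\ge z$,
\begin{equation}
\#\{i:z\le d_i\le\lambda\}\le3+\int_z^\lambda\frac{\Lambda+n\mathbf 1_{u\ge\Lambda+n}+3\Lambda\mathbf 1_{u\ge5\Lambda}}u\,du\le3+\lambda-z.
\label{sparse}
\end{equation}

It remains to check (\ref{goal}) for $l\le m$. At most $l-1$ values have positions less than $\lambda_l$. They include $D(\lambda_l)$ members of $\mathcal D$ and every $Y_k$ with $k+b<R(\lambda_l)$. As $l-1<n+L$, the list of $Y_k$ is not exhausted, so
\[
l-1\ge D(\lambda_l)+R(\lambda_l)-b-1\ge\lambda_l-b-1.
\]
Thus $\lambda_l\le l+b\le b_l$ for $l\ge3$. Lemma \ref{first}(i) covers $l=1,2$.

If $\lambda_l<e_1$, only the first burst has positions at most $\lambda_l$, and Lemma \ref{first}(ii) gives $\lambda_l\ge a_l$. This includes $l=1$. Otherwise let $z$ be a maximizer in (\ref{R}) for $\lambda=\lambda_l$. Then $z-D(z)\ge1+b$, and at most $z-D(z)-b$ of the $Y_k$ have positions at most $\lambda_l$. By (\ref{sparse}),
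\[
l\le\bigl(z-D(z)-b\bigr)+D(z)+(3+\lambda_l-z)=\lambda_l+3-b.
\]
Hence $\lambda_l\ge l-1\ge a_l$, which completes this case.

\paragraph{The case $\mu<4$, $\epsilon=0.05$}
Now $b<3$, and (\ref{criterion}) gives $a_n<2^\kappa b<12$. Since $a_{19}\approx12.44$, we have $n\le18$. For such short windows the band is wide enough to be filled by isolated large days. Put $k_0=\max(n+1,\,2n-8)$. The Gamma quantiles at 5\% satisfy
\begin{equation}
\begin{aligned}
a_{11}&\approx6.17<6.30\approx b_3, & a_{22}&\approx14.89<15.71\approx b_{10},\\
a_{34}&\approx25.01<25.50\approx b_{18},\qquad & a_{44}&\approx33.69<34.92\approx b_{26}.
\end{aligned}
\end{equation}
By Lemma \ref{quantiles}, an inequality $a_{k+n}\le b_k$ persists when $k$ is increased or $n$ is decreased. These four inequalities cover, in turn, $n\le8$, $9\le n\le12$, $13\le n\le16$ and $n=17,18$. They give
\begin{equation}
a_{k_0+n}\le b_{k_0}.
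\label{wide}
\end{equation}

The first burst alone ensures $\lambda_l\le b_l$ for $l<k_0$. For $l\le n$ this is Lemma \ref{first}(i). For $n<l<k_0$, consider the $l-n$ by-products $Z_j$ with $j\ge2n+1-l$. These indices are at least $10$, so $T_j\le H(4b)\le M/2$. Hence $Z_j\ge\min(T_j,U_l)\ge T_l$. Together with the $X_j$, this gives $l$ values that are at least $T_l$.

Let $c=b_{k_0}-k_0\ge b$. For $k=k_0,\dots,m$ in turn, check whether fewer than $k$ of the present values have positions at most $k+c$. If so, add an isolated day of size $H(k+c)$, which contributes $n$ values at position $k+c$. By induction at least $k-1$ values qualify before step $k$, and at least $k$ after it. Thus $\lambda_k\le k+c\le b_k$.

For the other half of (\ref{goal}), fix $l\le m$. If no added day has position at most $\lambda_l$, use Lemma \ref{first}(ii). Otherwise let $z=k+c$ be the largest such position. Before step $k$ at most $k-1$ values, including those of all earlier added days, had positions at most $z$. In particular $z>C(z)+b$, and Lemma \ref{first}(iii) gives
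\[
l\le(k-1)+n+(1+\lambda_l-k-c).
\]
Together with $\lambda_l\ge k_0+c$, (\ref{wide}) and Lemma \ref{quantiles}, this yields
\[
\lambda_l\ge\max(k_0,\,l-n)+c\ge a_{k_0+n}+\max(0,\,l-n-k_0)\ge a_l.
\]
The proof of Theorem \ref{threshold} is complete.\hfill$\square$

\section{Negative Dragon Kings of Stationary Returns\label{Stationary}}

Theorem \ref{threshold} does not say which deviation occurs. Let the returns now form a stationary sequence indexed by the integers. Assume that $V_t$ has a continuous CDF $F$ and that the test uses this true $F$. The sequence $V$ has \emph{extremal index} $\theta$ \cite{leadbetter} if, for every $\tau>0$,
\begin{equation}
N\bar F(u_N)\to\tau\quad\Longrightarrow\quad\Pr\{V_{(1)}\le u_N\}\to e^{-\theta\tau}.
\label{index}
\end{equation}
Let $\pi_N$ be the probability that rank $1$ is an nDK. For independent observations it would equal $\epsilon$.

\begin{theorem}\label{probability}
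(a) If $F\in\mathcal P_\mu$, then for every $N$
\begin{equation}
\pi_N\ge1-\frac{N+2n-2}N\cdot\frac{2^{\mu/2}\ln(1/\epsilon)}n.
\label{finite}
\end{equation}

(b) Suppose that $\mu\ge2$, that $\bar F$ is regularly varying with index $-\mu/2$, and that $V$ has extremal index $\theta$. Then
\begin{equation}
\theta\le\theta_*=\frac1{1+(n-1)2^{1-\mu/2}},\qquad \lim_{N\to\infty}\pi_N=\epsilon^\theta\ge\epsilon^{\theta_*}.
\label{theta}
\end{equation}

(c) For every GB2 distribution with $\alpha q=\mu\ge2$, there is a stationary ergodic martingale-difference sequence of returns for which $RV_t$ has exactly that distribution and $\theta=\theta_*$.
\end{theorem}

\begin{proof}
Let $v_N$ be the smallest solution of $F(v_N)^N=\epsilon$. Then $\pi_N=\Pr\{V_{(1)}\le v_N\}$, while $N\bar F(v_N)$ is at most $b$ and tends to $b$. In particular $\pi_N\to\epsilon^\theta$ under (\ref{index}).

(a) If $V_{(1)}>v_N$, then by (\ref{cover}) at least $n$ of the values $V_t$, $2-n\le t\le N+n-1$, exceed $v_N/2$. Taking expectations gives
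\[
n(1-\pi_N)\le(N+2n-2)\bar F(v_N/2)\le(N+2n-2)2^\kappa b/N.
\]

(b) Fix $Q>1$ and $u>0$, and put $\psi(v)=\min(v/u,Q)$ and $\phi=\max(\psi^\kappa-1,0)$. The function $\psi$ is nondecreasing and subadditive, and $\kappa\ge1$. So $s+s'\ge v$ implies $\psi(s)^\kappa+\psi(s')^\kappa\ge2^{1-\kappa}\psi(v)^\kappa$. Apply this to the $n-1$ pairs (\ref{cover}) around the maximum and add the maximum itself. The result is
\begin{equation}
\frac{\phi(V_{(1)})}{\theta_*}\le\sum_{t=2-n}^{N+n-1}\phi(V_t)+(2n-1)\mathbf 1_{V_{(1)}>u},
\label{pathwise}
\end{equation}
which holds trivially when $V_{(1)}\le u$.

For any nonnegative random variable $\xi$ we have $\mathrm E\phi(\xi)=\int_1^Q\kappa y^{\kappa-1}\Pr\{\xi>uy\}\,dy$. Take $u=u_N$ with $N\bar F(u_N)\to\tau$, so that $N\bar F(u_Ny)\to\tau y^{-\kappa}$. Taking expectations in (\ref{pathwise}), and using (\ref{index}) and bounded convergence, we obtain
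\[
\frac1{\theta_*}\int_1^Q\kappa y^{\kappa-1}\left(1-e^{-\theta\tau y^{-\kappa}}\right)dy\le\tau\kappa\ln Q+(2n-1)\left(1-e^{-\theta\tau}\right).
\]
Dividing by $\tau$ and letting $\tau\to0$ gives $(\theta/\theta_*)\kappa\ln Q\le\kappa\ln Q+(2n-1)\theta$. Letting $Q\to\infty$ gives $\theta\le\theta_*$.

(c) We build the sequence $x_i$ from two kinds of blocks,
\[
(v,\underbrace{0,\dots,0}_{n-1})\qquad\text{and}\qquad(v/2,\underbrace{0,\dots,0}_{n-2},v/2,\underbrace{0,\dots,0}_{n-1}).
\]
Both end with $n-1$ zeros, so a window sum depends only on the block in which the window ends. The first kind gives the value $v$ a total of $n$ times. The second gives $v$ once and $v/2$ a total of $2n-2$ times.

Let $f$ be the required density of $V$, and put
\begin{equation}
f_2(v)=\theta_*2^{-\kappa-1}f(v/2),\qquad f_1=\frac{\theta_*f-f_2}n,\qquad \nu=\int_0^\infty(f_1+f_2)\,dv.
\end{equation}
By (\ref{GB2}), $f_1\ge0$, and $f_1+f_2\sim\theta_*f$ at infinity. The definition of $\theta_*$ gives
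\begin{equation}
nf_1(s)+f_2(s)+4(n-1)f_2(2s)=f(s).
\label{balance}
\end{equation}
Draw independent blocks, choosing kind $i$ and height $v$ with density $f_i(v)/\nu$. Integrating (\ref{balance}) shows that the mean block length is $1/\nu$. Concatenate the blocks in the stationary way, with the block that covers day $0$ length-biased and day $0$ uniform within it. This sequence is ergodic, being a factor of a tower over a Bernoulli shift. By (\ref{balance}), $V_t$ has density $f$.

The largest window sum of a block is its height, and the heights have tail asymptotic to $\theta_*\bar F/\nu$. For any $\delta>0$, with probability tending to one, $N$ consecutive days meet between $(1-\delta)\nu N$ and $(1+\delta)\nu N$ blocks. The initial block exceeds $u_N$ with probability tending to zero. Comparing $V_{(1)}$ with maxima of these numbers of independent heights, and letting $\delta\to0$, gives (\ref{index}) with $\theta=\theta_*$.

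Finally, give the returns independent symmetric signs. They are integrable because $\mu>1$, and so they are martingale differences.
\end{proof}

Part (c) shows that (\ref{theta}) cannot be improved. We do not claim that (\ref{finite}) is optimal.

\section{Application to S\&P500 Realized Volatility\label{Market}}

The Kolmogorov--Smirnov critical values listed in \cite{liu} correspond to $N\approx13{,}000$ for every $n$, so the windows there advance one day at a time. The record runs from 1970 through May 2021, and its largest values come from crises well inside it. Table \ref{numbers} evaluates our results at the exponents $\mu=\alpha q$ of the GB fits in \cite[Table 1]{liu}. These are the tail exponents that remain when the cap $\beta_1$ is removed.

\begin{table}[!htb]
\caption{Fitted exponents, thresholds and limiting nDK probabilities at $\epsilon=0.05$. The last column is rounded down.}
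\label{numbers}
\begin{center}
\begin{tabular}{cccccc}
\hline
$n$ & $\mu=\alpha q$ & $\mu_n$ & some interior record passes & $1/\theta_*$ & $\epsilon^{\theta_*}$\\
\hline
2 & 3.65 & 0 & yes & 1.56 & 0.14\\
3 & 3.61 & 0 & yes & 2.15 & 0.24\\
5 & 3.53 & 0 & yes & 3.36 & 0.40\\
7 & 3.42 & 0.49 & yes & 4.66 & 0.52\\
9 & 3.43 & 1.50 & yes & 5.88 & 0.60\\
13 & 3.45 & 2.86 & yes & 8.27 & 0.69\\
17 & 3.48 & 3.81 & no & 10.58 & 0.75\\
21 & 3.46 & 4.55 & no & 13.07 & 0.79\\
\hline
\end{tabular}
\end{center}
\end{table}

For $n=17$ and $n=21$, no history of prices with an interior maximum could have passed the test at these exponents. The same holds for the mGB exponents $\alpha(q+1)$, which are $3.55$ and $3.61$. For $n=21$ it remains true at $\epsilon=0.025$, where $\mu_{21}\approx3.72$.

A capped fit is not subject to this obstruction. By (\ref{key}) and the proof of Theorem \ref{threshold}(a), any continuous $F$ that raises no flag at ranks $1$ and $n$ of an interior record satisfies
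\begin{equation}
\bar F(V_{(1)}/2)\ge\frac{a_n}b\,\bar F(V_{(1)}).
\end{equation}
For $n=21$ and $\epsilon=0.05$, the fitted tail must therefore fall by a factor of about $4.7$ or more between $RV_{\max}/\sqrt2$ and $RV_{\max}$. A power law of exponent $3.46$ falls by a factor of $3.3$. A GB tail can fall by an arbitrarily large factor if $\beta_1$ is placed just above the data.

Now suppose that returns are stationary and monthly RV is exactly GB2 with exponent $3.46$, so that there is no cap. By (\ref{finite}), the test against the true distribution reports an nDK with probability at least $0.52$ at the actual sample size. If the extremal index exists, the limiting probability is at least $0.79$. The last column of Table \ref{numbers} grows steadily with $n$, as does the nDK signature reported in \cite{companion}.

None of this proves that volatility is unbounded, and GB may remain a good description of the observed sample. It shows that a U-test flag on monthly RV is, by itself, weak evidence for a cap.

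\section{Summary\label{Summary}}

We have obtained the following results.

\begin{itemize}
\item In every interior record, the sorted values of realized variance obey (\ref{key}). As a result, the U-test rejects every power-law or GB2 fit of exponent at most $\mu_n$, defined by (\ref{criterion}). For a fixed exponent, it rejects at a level exponentially small in $n$, (\ref{exponential}).
\item The threshold is exact at the 5\% level, and at smaller levels within the range $\mu\ge4$. Above it, the bursts (\ref{burst}) combine into long return series that pass at any prescribed number of top ranks.
\item For stationary returns with a power-law or GB2 distribution of RV, the probability of a false nDK obeys (\ref{finite}), whatever the dependence.
\item For regularly varying tails with $\mu\ge2$, the extremal index of RV, if it exists, obeys (\ref{theta}). Equality is attained by martingale-difference returns whose RV is exactly GB2.
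\item The S\&P500 exponents fitted in \cite{liu} lie below the threshold for $n=17$ and $n=21$.
\end{itemize}

Our arguments rely on the nonnegativity of squared returns. Whether a comparable obstruction holds for the signed multi-day returns studied in \cite{shaoReturns} is left for future work.

\end{document}
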